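\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\id}{\mathbb{I}}
\newcommand{\avg}{\mathbb{E}}
\newcommand{\cov}{\mathbb{C}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bq}{{\bm q}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\lam}{{\bm\Lambda}}
\newcommand{\sig}{{\bm\Sigma}_0}
\newcommand{\om}{{\bm\Omega}}
\newcommand{\bC}{{\bm C}}
\newcommand{\bK}{{\bm K}}
\newcommand{\bY}{{\bm Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{The multivariate Kyle model with one insider:\\
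A short route to the linear equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the single-period Kyle model with $n$ assets, one risk-neutral and
perfectly informed insider, and independent, non-degenerate Gaussian values
and noise trades. Garc\'ia del Molino, Mastromatteo, Benzaquen and Bouchaud
showed that it has exactly one linear equilibrium, whose impact matrix is
symmetric, positive definite and explicit. We give a shorter, self-contained
proof of their theorem. When written in terms of the covariance of the
insider's orders, price efficiency is linear in the impact matrix. Testing
this relation on eigenvectors shows that the insider's orders have the same
covariance as the noise, and symmetry follows by cancellation.
\end{abstract}

\tableofcontents

\section{Introduction}

An order in one asset moves the prices of others. In a linear model this
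\emph{cross-impact} is described by a matrix $\lam$, and anyone who estimates
it needs to know which constraints to impose. The Kyle model \cite{Kyl85},
extended to several assets by Caball\'e and Krishnan \cite{CK94}, is the
standard source of such constraints. For one trading period, one risk-neutral
and perfectly informed insider, and independent non-degenerate Gaussian
inputs, Garc\'ia del Molino, Mastromatteo, Benzaquen and Bouchaud
\cite[Theorem~1]{GMBB18} proved that the linear equilibrium is unique and that
$\lam$ is symmetric and positive definite. The main difficulty is to exclude
non-symmetric matrices.

Why should $\lam$ be symmetric? In \cite{GMBB18} this comes out of a nonlinear
matrix equation coupling the symmetric and antisymmetric parts of $\lam$. It is
then deduced that the insider is \emph{camouflaged}: the covariance $\bC$ of
his orders equals the covariance $\om$ of the noise. We prove camouflage first.
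The equilibrium conditions give
\[
  \lam^\top\bC=\lam\om .
\]
If $\bC\om^{-1}\bz=t\bz$ with $\bz\neq0$, this yields
$t\,\bz^\top\lam\bz=\bz^\top\lam\bz$, and the insider's second-order condition
forces $t=1$. Since $\bC\om^{-1}$ is diagonalisable over the reals, $\bC=\om$,
and the displayed relation becomes $\lam^\top=\lam$.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:eq} states the
steps of the argument and the theorem, and compares them with earlier work.
Section~\ref{sec:int} explains the economic meaning of the eigenvector step,
and Section~\ref{sec:imp} applies it to several insiders. The complete proof of
the theorem is in Appendix~\ref{app}. It relies on two textbook facts: a real
symmetric matrix has an orthonormal basis of real eigenvectors, and jointly
Gaussian vectors that are uncorrelated are independent.

All vectors and matrices are real. A square matrix $\bm M$, \emph{symmetric or
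not}, is called positive definite (PD) if $\bz^\top\bm M\bz>0$ for all
$\bz\neq0$. In that case $\bm M$ and $\bm M^\top$ are invertible. SPD means
symmetric and PD, and $\cov[\cdot,\cdot]$ denotes a covariance matrix.

\section{The Multivariate Kyle Model}
\label{sec:model}

We use the setting and notation of \cite{GMBB18}. There are $n$ assets and one
round of trading.
\begin{enumerate}
\item The vector of fundamental values is $\bv\sim\mathcal N(\bp_0,\sig)$, with
$\sig$ SPD. An informed trader (IT) sees $\bv$ and orders $\bx$.
\item A noise trader (NT) orders $\bu\sim\mathcal N(0,\om)$, independently of
$\bv$, with $\om$ SPD. The IT does not see $\bu$.
\item A market maker (MM) sees only the imbalance $\by=\bx+\bu$ and fills all
orders at a price $\bp$. The IT earns $\bx^\top(\bv-\bp)$.
\end{enumerate}
We write $\by_0=\avg[\by]=\avg[\bx]$. Throughout, $\om=\cL\cR$ is an arbitrary
factorisation into $n\times n$ matrices with $\cL=\cR^\top$. Both factors are
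invertible because $\om$ is.

\section{Equilibrium strategies}
\label{sec:eq}

\subsection{Linear equilibrium}

\begin{definition}[Linear equilibrium]
A linear equilibrium is a pair of rules
\begin{equation}\label{eq:rules}
  \bp=\bmu+\lam\by,\qquad \bx=\bm\alpha+\bm B\bv
\end{equation}
with the following two properties.
\begin{enumerate}
\item \emph{Profit maximisation.} For every value of $\bv$, the order $\bx$ is
the unique maximiser over $\bq\in\mathbb R^n$ of the expected profit
\[
  f(\bq)=\avg\big[\bq^\top\big(\bv-\bmu-\lam(\bq+\bu)\big)\,\big|\,\bv\big]
        =\bq^\top(\bv-\bmu-\lam\bq).
\]
\item \emph{Price efficiency.} $\bp=\avg[\bv\,|\,\by]$.
\end{enumerate}
\end{definition}

No symmetry, positivity or invertibility is assumed of $\lam$ or $\bm B$. The
first two propositions translate the two properties into algebra.

\begin{proposition}\label{prop:IT}
The rules \eqref{eq:rules} satisfy profit maximisation if and only if $\lam$ is
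PD and
\begin{equation}\label{eq:foc}
  \bv-\bmu=(\lam+\lam^\top)\bx .
\end{equation}
\end{proposition}

It is customary to solve Eq.~\eqref{eq:foc} for $\bx$. We use it to eliminate
$\bv$ instead, which keeps matrix inverses out of the MM's condition.

\begin{proposition}\label{prop:MM}
Suppose that the rules \eqref{eq:rules} satisfy profit maximisation, and let
$\bC=\cov[\bx,\bx]$. Then the price is efficient if and only if $\avg[\bx]=0$
and
\begin{equation}\label{eq:key}
  \lam^\top\bC=\lam\om .
\end{equation}
\end{proposition}

The third proposition is the central step. It says that Eq.~\eqref{eq:key} has
only the obvious solutions.

\begin{proposition}[Camouflage and symmetry]\label{prop:sym}
Let $\lam$ be PD, $\bC$ symmetric and $\om$ SPD. Then Eq.~\eqref{eq:key} holds
if and only if $\bC=\om$ and $\lam^\top=\lam$.
\end{proposition}

It remains to take one square root. For an SPD matrix $\bY$, let $\sqrt{\bY}$
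be the unique SPD matrix whose square is $\bY$ (Lemma~\ref{lem:root}).

\begin{theorem}[{\cite[Theorem~1]{GMBB18}}]\label{th:main}
The model of Section~\ref{sec:model} has exactly one linear equilibrium. Its
impact matrix is the SPD matrix
\begin{equation}\label{eq:lambda}
  \lam=\tfrac12\,\cR^{-1}\sqrt{\cR\sig\cL}\;\cL^{-1},
\end{equation}
and it has $\bmu=\bp_0$, $\bx=\frac12\lam^{-1}(\bv-\bp_0)$ and $\by_0=0$.
\end{theorem}

The definition of an equilibrium does not mention $\cL$ or $\cR$, so the right
side of Eq.~\eqref{eq:lambda} is automatically the same for every
factorisation.

\subsection{Comparison with earlier work}

The closest work is \cite[App.~A]{GMBB18}. Our Proposition~\ref{prop:IT} is the
same elementary optimisation as its Proposition~1. From there, writing
$\lam_{\rm S}$ and $\lam_{\rm A}$ for the symmetric and antisymmetric parts of
$\lam$, that proof
\begin{enumerate}
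\item[(i)] substitutes the IT's rule into the Gaussian regression formula and
solves for
$\lam_{\rm A}=(\id-\bm\Gamma)(\id+\bm\Gamma)^{-1}\lam_{\rm S}$, where
$\bm\Gamma=4\lam_{\rm S}\om\lam_{\rm S}\sig^{-1}$;
\item[(ii)] imposes antisymmetry on this expression, uses
$\sqrt{\lam_{\rm S}}$ to rearrange the result into an equality of two matrix
squares, takes roots, and substitutes back to find $\lam_{\rm A}=0$;
\item[(iii)] parametrises the solutions of $\sig=4\lam\om\lam$ by an orthogonal
matrix, determines that matrix, and checks independence of the factorisation.
\end{enumerate}
Here (i) and (ii) are replaced by one subtraction and the scalar equation
$t\,\bz^\top\lam\bz=\bz^\top\lam\bz$. This is the real simplification. The
matrix $\sig$ plays no part in it, and $\lam_{\rm A}$ is never introduced. Step
(iii) is replaced by the standard congruence for such equations
\cite[Ch.~4]{Bha07}. Each step is an equivalence, so existence needs no
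separate verification, and camouflage \cite[Proposition~4]{GMBB18} is obtained
along the way.

The ingredients have precedents. Efficiency is read as the absence of
correlation between mispricing and order flow in \cite[Remark~1]{GMBB18}. The
eigenvector test is the real case of a classical observation: if $\lam$ is PD,
the eigenvalues of $(\lam^\top)^{-1}\lam$ have modulus one (see \cite{DJ74} for
matrices of this form). Our point is that in equilibrium this matrix equals
$\bC\om^{-1}$, a ratio of two covariances.

As reported in \cite{GMBB18}, existence is contained in
\cite[Proposition~3.1]{CK94}, and non-symmetric equilibria are also discussed
in the unpublished manuscript \cite{CK90}. Sadzik and Woolnough \cite{SW23}
obtain uniqueness and a closed form for the linear equilibrium of a model with
several assets and asymmetrically informed traders. We have not seen
\cite{CK90} and know \cite{SW23} only from its abstract, so our comparison of
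proofs does not extend to these two works.

Other results concern different problems. Multi-asset equilibria are
constructed by optimal transport in continuous time in \cite{BCEL20}, and for
an insider who sees the noise trades in \cite{KS23}. For one asset, Monteiro
and Tourky \cite{MT26} prove uniqueness without assuming linearity. Nonlinear
pricing rules are not considered here.

\section{Interpretation}
\label{sec:int}

Eq.~\eqref{eq:key} balances the IT's gains against the NT's losses, as the case
of one asset shows.

\begin{example}[One asset]
For $n=1$ the IT expects to gain $\lambda c$ and the NT expects to lose
$\lambda\omega$, where $c$ and $\omega$ are the variances of their orders. The
MM breaks even and $\lambda>0$, so $c=\omega$. Since $v-p_0=2\lambda x$, we
recover Kyle's formula $\lambda=\frac12\sqrt{\sigma_0/\omega}$ \cite{Kyl85}.
\end{example}

For $n>1$, the proof of Proposition~\ref{prop:sym} repeats this argument on $n$
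suitable portfolios. Choose eigenvectors $\bz_a$ of $\bC\om^{-1}$, with
eigenvalues $t_a$, that are orthonormal for the inner product given by
$\om^{-1}$, and put $\bw_a=\om^{-1}\bz_a$. Any order $\bq$ then consists of
$\bw_a^\top\bq$ units of each portfolio $\bz_a$. By Eq.~\eqref{eq:error} below,
the expected gains of the IT and the NT on that portfolio are
\begin{align*}
  \avg\big[(\bw_a^\top\bx)\,\bz_a^\top(\bv-\bp)\big]
     &=t_a\,\bz_a^\top\lam\bz_a,\\
  \avg\big[(\bw_a^\top\bu)\,\bz_a^\top(\bv-\bp)\big]
     &=-\bz_a^\top\lam\bz_a .
\end{align*}
Under efficient prices these add up to zero. Hence $t_a=1$, unless the
portfolio has no impact on its own price. Positive definiteness rules out this
exception, and it cannot be dropped.

\begin{example}[A non-symmetric saddle point]
Take $\bmu=\bp_0$, $\om=\id$ and
\[
  \sig=\begin{pmatrix}9/2&0\\0&18\end{pmatrix},\qquad
  \lam=\begin{pmatrix}0&1\\2&0\end{pmatrix}.
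\]
The order defined by Eq.~\eqref{eq:foc} is centred with $\bC=\diag(2,1/2)$.
Eq.~\eqref{eq:key} holds and the price is efficient, yet both camouflage and
symmetry fail. Neither asset has any impact on its own price, and $\bx$ is only
a saddle point of $f$.
\end{example}

\section{Implications}
\label{sec:imp}

Proposition~\ref{prop:sym} asks nothing of $\bC$ except symmetry. It therefore
also constrains markets with several partially informed traders, such as those
of \cite{CK94}. The next statement is a necessary condition only and does not
assert existence. We include it to show the reach of the argument and, in view
of \cite{CK90,SW23}, claim no priority for its conclusion.

\begin{proposition}[Several insiders]
Let $\bv$ be square integrable, and let $\bs_1,\dots,\bs_m$, $m\ge1$, be
arbitrary signals. Let $\bu$ be centred, with SPD covariance $\om$, and
independent of $(\bv,\bs_1,\dots,\bs_m)$. Let each $\bx_i$ be a
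square-integrable function of $\bs_i$, and set $\by=\sum_i\bx_i+\bu$ and
$\bp=\bmu+\lam\by$. Assume that $\bp=\avg[\bv\,|\,\by]$ and that, almost
surely, each $\bx_i$ is the unique maximiser of
\[
  \bq\mapsto
  \avg\big[\bq^\top\big(\bv-\bmu-\lam(\by-\bx_i+\bq)\big)\,\big|\,\bs_i\big].
\]
Then $\lam$ is SPD and $\sum_i\avg[\bx_i\bx_i^\top]=\om$.
\end{proposition}

\begin{proof}
The objective of trader $i$ is $f$ with $\bv$ replaced by
$\bv_i=\avg[\bv-\lam(\by-\bx_i)\,|\,\bs_i]$. The computation in
App.~\ref{app:IT} shows that $\lam$ is PD and
$\bv_i-\bmu=(\lam+\lam^\top)\bx_i$, that is,
$\avg[\bv-\bp\,|\,\bs_i]=\lam^\top\bx_i$. Hence
$\avg[(\bv-\bp)\bx_i^\top]=\lam^\top\avg[\bx_i\bx_i^\top]$. Independence gives
$\avg[(\bv-\bp)\bu^\top]=-\lam\om$. Adding these and using efficiency,
\[
  0=\avg[(\bv-\bp)\by^\top]
   =\lam^\top\sum_i\avg[\bx_i\bx_i^\top]-\lam\om .
\]
Now apply Proposition~\ref{prop:sym} with $\bC=\sum_i\avg[\bx_i\bx_i^\top]$.
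\end{proof}

\section{Conclusion}

In a linear equilibrium of the model of Section~\ref{sec:model}, the mispricing
depends on the informed order through $\lam^\top$ and on the noise through
$-\lam$. Efficiency requires the two contributions to its covariance with the
order flow to cancel. Because every portfolio has a positive impact on its own
price, they can cancel only if the two flows have the same covariance. The
symmetry of $\lam$, its explicit form and the uniqueness of the linear
equilibrium all follow from this.

\appendix

\section{Solution of the model}
\label{app}

\subsection{The Informed Trader}
\label{app:IT}

\begin{proof}[Proof of Proposition~\ref{prop:IT}]
For every $\bz$,
\[
  f(\bx+\bz)-f(\bx)
  =\bz^\top\big[\bv-\bmu-(\lam+\lam^\top)\bx\big]-\bz^\top\lam\bz .
\]
The bracket is the gradient of $f$ at $\bx$, so it vanishes at a maximum. When
it vanishes, the difference is negative for all $\bz\neq0$ exactly when $\lam$
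is PD.
\end{proof}

\subsection{The Market Maker}

\begin{proof}[Proof of Proposition~\ref{prop:MM}]
Subtracting $\bp-\bmu=\lam(\bx+\bu)$ from Eq.~\eqref{eq:foc} gives
\begin{equation}\label{eq:error}
  \bv-\bp=\lam^\top\bx-\lam\bu .
\end{equation}
Since $\bp$ is a function of $\by$, efficiency means
$\avg[\bv-\bp\,|\,\by]=0$. The pair $(\bv-\bp,\by)$ is jointly Gaussian, so
this holds exactly when $\bv-\bp$ is centred and uncorrelated with $\by$. By
Eq.~\eqref{eq:error} and the independence of $\bx$ and $\bu$,
\[
  \avg[\bv-\bp]=\lam^\top\avg[\bx],\qquad
  \cov[\bv-\bp,\by]=\lam^\top\bC-\lam\om .
\]
As $\lam^\top$ is invertible, the claim follows.
\end{proof}

\subsection{Camouflage and symmetry}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Assume Eq.~\eqref{eq:key}. The matrix
$\bC\om^{-1}=\cL(\cL^{-1}\bC\cR^{-1})\cL^{-1}$ is similar to a symmetric
matrix, so it has a basis of real eigenvectors. Let $\bz$ be one of them, with
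eigenvalue $t$. Since $\lam=\lam^\top\bC\om^{-1}$,
\[
  \bz^\top\lam\bz=t\,\bz^\top\lam^\top\bz=t\,\bz^\top\lam\bz ,
\]
and $\bz^\top\lam\bz>0$ gives $t=1$. Thus $\bC\om^{-1}$ fixes a basis, so
$\bC=\om$. Cancelling $\om$ in Eq.~\eqref{eq:key} gives $\lam^\top=\lam$. The
converse is immediate.
\end{proof}

\subsection{Explicit form of the equilibrium}

The following lemma is standard \cite[Theorem~7.2.6]{HJ85}. We include its
proof to keep the argument self-contained.

\begin{lemma}\label{lem:root}
For every SPD matrix $\bY$ there is exactly one SPD matrix $\bK$ with
$\bK^2=\bY$.
\end{lemma}

\begin{proof}
Take an orthonormal basis with $\bY\bz_a=s_a^2\bz_a$ and $s_a>0$. Setting
$\bK\bz_a=s_a\bz_a$ defines an SPD root. Any SPD root $\bK$ satisfies
$(\bK+s_a\id)(\bK-s_a\id)\bz_a=0$ with $\bK+s_a\id$ invertible, so
$\bK\bz_a=s_a\bz_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
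By Propositions~\ref{prop:IT}--\ref{prop:sym}, the rules \eqref{eq:rules} form
an equilibrium if and only if
\[
  \lam\text{ is SPD},\qquad \bx=\tfrac12\lam^{-1}(\bv-\bmu),\qquad
  \avg[\bx]=0,\qquad \cov[\bx,\bx]=\om .
\]
Given the first two conditions, the last two say that $\bmu=\bp_0$ and
$4\lam\om\lam=\sig$. Put $\bK=2\cR\lam\cL$. Since $\cR=\cL^\top$ is invertible,
$\bK$ is SPD exactly when $\lam$ is, and $4\lam\om\lam=\sig$ is equivalent to
\[
  \bK^2=\cR\sig\cL .
\]
The right side is SPD, so by Lemma~\ref{lem:root} there is exactly one SPD
solution, $\bK=\sqrt{\cR\sig\cL}$. This is Eq.~\eqref{eq:lambda}. Hence exactly
one pair of rules is an equilibrium, and it has $\by_0=\avg[\bx]=0$.
\end{proof}

\end{document}
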